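\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\GG}{{\mathcal G}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Ad}{\operatorname{Ad}}

\title{\LARGE \bf Flatness of multi-qubit gates:\\ Ising registers and Pauli trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gate generation for one qubit with two controls is known to be differentially flat. We determine how far this extends to several qubits, for two families of driftless systems controlled through Pauli strings. The Ising register has controls $X_j$, $Z_j$ on each qubit and a tunable coupling $Z_jZ_k$ on each edge of a connected graph. It is flat for two qubits. For four qubits or more it is not flat, whatever the graph and the order of the candidate flat output. A system of independent strings whose anticommutation graph is a tree is flat if and only if the tree is a Dynkin diagram $A_m$, $D_m$, $E_6$ or $E_7$. The diagram $E_7$ describes the three-qubit chain with the control $Z_3$ switched off. This system is flat on $SU(8)$, but none of its flat outputs is compatible with right translations. The three-qubit chain with all eight controls is the only Ising register left undecided.
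\end{abstract}

\section{Introduction}

Consider $N$ qubits, and write $X_j,Y_j,Z_j$ for the Pauli matrices acting on qubit $j$. A \emph{string} is a tensor product of Pauli matrices and identities. Given distinct strings $P_a\neq I$, set $e_a=-\imath P_a$. If each string has its own real control $u_a$, the propagator obeys
\begin{equation}\label{dyn:eq}
\dot q=\Big(\sum_{a\in\Gamma}u_a e_a\Big)q .
\end{equation}
It evolves on the connected group $K\subset SU(2^N)$ whose Lie algebra is generated by the $e_a$. The indices $a$ will be called \emph{letters}. They are the vertices of the anticommutation graph $\Gamma$, in which $a\sim b$ when $e_ae_b=-e_be_a$. To generate a gate $\bar q\in K$ is to steer~\eqref{dyn:eq} from $I$ to $\bar q$.

For one qubit with two controls, Pereira da Silva and Rouchon~\cite{PR} solved this problem in closed form by means of flatness~\cite{FLMR}. A system is \emph{flat} if, on some open set of jets $(q,u,\dot u,\ldots)$, there is an output $y=h(q,u,\ldots,u^{(k)})$ whose components satisfy no differential relation and such that $q=\Phi(y,\dot y,\ldots,y^{(r)})$, with $h$ and $\Phi$ smooth. Its trajectories are then obtained without integration. For larger systems the same authors, with Silveira, turned to a Lyapunov design that needs numerical integration~\cite{SPR}. It is natural to ask whether flatness survives when qubits are coupled.

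The general theory does not say. Flat driftless systems with two inputs are characterized in~\cite{MR94}, following Hilbert and Cartan~\cite{Hilbert,Cartan}, and controllable ones with $m$ inputs and $m+2$ states are flat~\cite{MR95}. Coupled qubits have more than two inputs and far more states. The usual test for non-flatness, the ruled manifold criterion~\cite{Rouchon,Sluis}, is trivially passed by~\eqref{dyn:eq}. Nor can one try all candidate outputs, since the orders $k$ and $r$ are arbitrary.

We treat two families.
\begin{itemize}
\item The \emph{register} on a connected graph $\GG$ with vertices $1,\ldots,N$ has the strings $X_j$ and $Z_j$ for every $j$, and $Z_jZ_k$ for every edge $jk$. It is controllable on $SU(2^N)$. For $N=1$ it is the system of~\cite{PR}, up to the names of the Pauli matrices.
\item A \emph{tree system} is one for which $\Gamma$ is a tree and the strings are independent, in the sense that no nonempty product of distinct $e_a$ equals $\pm I$.
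\end{itemize}
Our main results are that \emph{no register with $N\geq4$ is flat}, and that \emph{a tree system is flat if and only if $\Gamma$ is $A_m$, $D_m$, $E_6$ or $E_7$}. One qubit is $A_2$ and the two-qubit register is $A_5$. The diagram $E_7$ gives a flat and controllable three-qubit system with seven controls.

The Lie algebras generated by strings are classified in~\cite{Aguilar,Gargiulo}, and the words used below are the commutator moves of those papers. The correspondence between three-qubit strings and roots of $E_7$ is described in~\cite{CvG}, and the underlying representations in~\cite{HKL}. For classical groups, integration-free formulae of the kind we use go back to the Frenet frame; see also~\cite{FSW}. The main new ingredient is the obstruction. Like~\cite{Hilbert,Rouchon,Sluis}, it starts from the highest derivative of $y$, but it then follows the lower derivatives one by one through $\Gamma$.

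Section~\ref{flat:sec} constructs the flat outputs (theorem~\ref{flat:thm}), and section~\ref{plan:sec} derives steering controls from them (theorem~\ref{steer:thm}). Section~\ref{obs:sec} proves non-flatness (theorem~\ref{main:thm}). Open cases are listed in section~\ref{concl:sec}. The appendix contains the counting arguments, for trees in part A and for registers in part B.

\section{Flat outputs from Dynkin diagrams}\label{flat:sec}

Suppose that $\Gamma$ is a Dynkin diagram of type $A$, $D$ or $E$, with $m$ vertices. We identify letters with simple roots, and write $\alpha_a$ for the coefficient of $a$ in a root $\alpha$. Let $\mathfrak g$ be the split real Lie algebra of $\Gamma$, with Chevalley root vectors $E_{\pm\alpha}$. The elements $L_\alpha=E_\alpha-E_{-\alpha}$, $\alpha>0$, span its maximal compact subalgebra $\mathfrak k$. By~\cite{Berman}, $\mathfrak k$ is presented by the generators $L_a$ and the relations $[L_a,[L_a,L_b]]=-L_b$ for $a\sim b$ and $[L_a,L_b]=0$ otherwise. Hence
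\begin{equation}\label{hom:eq}
L_a\mapsto e_a/2
\end{equation}
extends to a homomorphism.

Every positive root is reached from a simple root by steps $\alpha\to\alpha+a$ with $(\alpha,a)=-1$. At such a step $[L_a,L_\alpha]=\pm L_{\alpha+a}$, and $\sum_{b\sim a}\alpha_b$ is odd. By induction, \eqref{hom:eq} sends $L_\alpha$ to a nonzero real multiple of the product of the $e_a$ with $\alpha_a$ odd. Distinct positive roots are distinct modulo $2$, because their difference has squared length at most $6$. For a tree system, \eqref{hom:eq} is therefore an isomorphism from $\mathfrak k$ onto the Lie algebra of $K$.

Next we pass to a nilpotent group. Let $G$ be the simply connected group of $\mathfrak g$. Let $\tilde K$, $\NN$ and $\mathcal B$ be its connected subgroups with Lie algebras $\mathfrak k$, $\mathfrak n=\sum_{\alpha>0}\RR E_\alpha$, and the opposite Borel subalgebra $\mathfrak b$. By the Iwasawa decomposition, $\tilde K$ is simply connected, and for each $n\in\NN$ there is a unique $g\in\mathcal B$ with $gn\in\tilde K$. Let $\pi(n)$ be the image of $gn$ in $K$. Since $\mathfrak k$ and $\mathfrak n$ are both complementary to $\mathfrak b$, the map $\pi$ is an analytic local diffeomorphism. For $q=gn$ we have
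$$
\dot nn^{-1}\equiv\Ad(g^{-1})(\dot qq^{-1})\pmod{\mathfrak b},
$$
and $\Ad(g^{-1})L_a$ is congruent to a positive multiple of $E_a$. So $\pi$, together with a feedback $u_a=\chi_a(n)v_a$ where $\chi_a>0$, transforms~\eqref{dyn:eq} into
\begin{equation}\label{nil:eq}
\dot n=\Big(\sum_a v_aE_a\Big)n .
\end{equation}
Right translates of $\pi$ provide such coordinates around every point of $K$.

Assume now that $\Gamma\neq E_8$. Number the letters $1,\ldots,m$ following the inclusions
$$
A_1\subset A_2\subset\cdots,\qquad A_{m-1}\subset D_m,\qquad D_5\subset E_6\subset E_7 .
$$
Then $a$ has coefficient at most $1$ in every root of the subdiagram $\{1,\ldots,a\}$. The $E_\alpha$ of this subdiagram with $\alpha_a=1$ thus span an abelian subalgebra $\mathfrak a_a$, normalized by $E_1,\ldots,E_{a-1}$. Write $n=\exp\eta_1\cdots\exp\eta_m$ with $\eta_a\in\mathfrak a_a$. System~\eqref{nil:eq} becomes the cascade
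\begin{equation}\label{casc:eq}
\dot\eta_a=v_a\beta_a,\qquad \beta_a=\Ad(\exp\eta_1\cdots\exp\eta_{a-1})^{-1}E_a .
\end{equation}
With $d=\dim\mathfrak a_a$, set
\begin{equation}\label{out:eq}
W_a=\det(\beta_a,\dot\beta_a,\ldots,\beta_a^{(d-1)}),\qquad
y_a=\det(\beta_a,\dot\beta_a,\ldots,\beta_a^{(d-2)},\eta_a).
\end{equation}

The operator $\Ad$ in~\eqref{casc:eq} is unipotent, so $W_a$ is a polynomial in $v_1,\ldots,v_{a-1}$ and their derivatives. This polynomial is not zero. Indeed, $E_a$ generates $\mathfrak a_a$ under the action of $E_1,\ldots,E_{a-1}$, so the possible values of $\beta_a$ span $\mathfrak a_a$. By Chow's theorem, they already span it along one trajectory. This persists when the controls are approximated by polynomials. The components of $\beta_a$ are then independent polynomials, and $W_a$ is their Wronskian.

Fix $a$, drop it from the notation, and write $y=\lambda(\eta)$, where $\lambda$ is the linear form in~\eqref{out:eq}. Differentiating the identities $\lambda(\beta^{(j)})=0$, $j<d-1$, shows that $\lambda^{(i)}(\beta^{(j)})$ is $0$ for $i+j<d-1$ and $(-1)^iW$ for $i+j=d-1$. Consequently
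\begin{equation}\label{inv:eq}
y^{(i)}=\lambda^{(i)}(\eta)\quad(0\leq i<d),\qquad y^{(d)}=\lambda^{(d)}(\eta)+(-1)^{d-1}Wv .
\end{equation}
Where $W\neq0$, the forms $\lambda,\ldots,\lambda^{(d-1)}$ are independent, so~\eqref{inv:eq} determines $\eta$ and $v$. Conversely, take any function $y(t)$ and define $\eta$ by the first $d$ equations. Then $\lambda^{(i)}(\dot\eta)=0$ for $i\leq d-2$, so $\dot\eta$ is a multiple of $\beta$. By induction on $a$, $(y_1,\ldots,y_m)$ is a flat output wherever no $W_a$ vanishes.

The two-qubit register is the path $Z_1,X_1,Z_1Z_2,X_2,Z_2$. The three-qubit chain without $Z_3$ has the graph
\begin{equation}\label{E7:eq}
\begin{array}{ccccccccccc}
Z_1&-&X_1&-&Z_1Z_2&-&X_2&-&Z_2Z_3&-&X_3\\
&&&&&&|\\
&&&&&&Z_2
\end{array}
\end{equation}
In both cases the only scalar product of distinct $e_a$ comes from $Z_1,Z_1Z_2,Z_2$, and it equals $\imath I$. These are thus tree systems of types $A_5$ and $E_7$. They have $15$ and $63$ positive roots, so $K=SU(4)$ and $K=SU(8)$. For~\eqref{E7:eq}, the blocks of~\eqref{casc:eq} have dimensions $1,2,3,4,10,16,27$.

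The flat output of~\cite{PR} is compatible with right translations: they act on the output space, and $h$ is equivariant. The existence of such outputs in general is discussed in~\cite{MMR,Respondek}. For~\eqref{E7:eq} there is none, even locally. The output space has dimension $7$, so each isotropy subalgebra of $\mathfrak{su}(8)$ has dimension at least $56$. If it were proper, it would act faithfully on its orthogonal complement, since $\mathfrak{su}(8)$ is simple. It would then embed in $\mathfrak{so}(7)$, which is too small. So the action is trivial and $h$ does not depend on $q$, which is impossible for a flat output. We have obtained:

\begin{thm}\label{flat:thm}
A tree system of type $A_m$, $D_m$, $E_6$ or $E_7$ is flat around every point of an open dense set of jets, with flat output~\eqref{out:eq}. This applies to the two-qubit register on $SU(4)$ and to the three-qubit system~\eqref{E7:eq} on $SU(8)$. The latter has no flat output, of any order, that is compatible with right translations.
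\end{thm}

\section{Motion planning}\label{plan:sec}

The singularities $W_a=0$ do not hinder steering. The set $\pi(\NN)$ is a neighborhood of $I$ in the compact connected group $K$. So there is an integer $M$ such that every $\bar q\in K$ can be written
$$
\bar q=\pi(\exp\bar\eta_1\cdots\exp\bar\eta_m)^M .
$$

As in~\cite{PR}, we first work in an auxiliary time $s\in[0,1]$. Let $\nu$ exceed the order of all derivatives that appear in the $W_a$. Choose polynomials $p_a(s)$, independent of $\bar q$, such that no $W_a$ vanishes at $s=0$ when $v=p$. Starting from $\eta(0)=0$, define successively for $a=1,\ldots,m$
\begin{equation}\label{steer:eq}
v_a(s)=p_a(s)+s^\nu\beta_a(s)^{\top}\Big(\int_0^1\sigma^\nu\beta_a\beta_a^{\top}d\sigma\Big)^{-1}\Big(\bar\eta_a-\int_0^1p_a\beta_a\,d\sigma\Big).
\end{equation}
Here $\beta_a$ is a polynomial determined by $v_1,\ldots,v_{a-1}$. The correction terms do not change $W_a(0)$. Hence the components of $\beta_a$ are independent, and the Gram matrix is invertible. By~\eqref{casc:eq}, $\eta_a(1)=\bar\eta_a$. Right invariance and the absence of drift now give the following.

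\begin{thm}\label{steer:thm}
Consider a system of theorem~\ref{flat:thm}, a gate $\bar q\in K$ and a time $T>0$. Let $v(s)$ be given by~\eqref{steer:eq}, and let $n(s)$ be the corresponding polynomial solution of~\eqref{nil:eq}. Let $\varsigma:[0,T/M]\to[0,1]$ be a smooth increasing bijection whose derivatives all vanish at both ends. Then the pulse $u_a=\dot\varsigma\,\chi_a(n(\varsigma))\,v_a(\varsigma)$, applied $M$ times, is a smooth control that vanishes at $0$ and $T$ and steers~\eqref{dyn:eq} from $I$ to $\bar q$.
\end{thm}

\section{An obstruction to flatness}\label{obs:sec}

Let $\Phi$ be a smooth map into $K$, defined on an open set of finite jets of a function $y$ with any number of components. A dot now denotes the total derivative. We call $\Phi$ a \emph{parameterization} if $A=\dot\Phi\Phi^{-1}$ has the form $\sum_aA_a$ with $A_a=u_ae_a$. It is \emph{nondegenerate} if, at some jet, all the $u_a$ are nonzero and $\Phi$ has rank at least $2$. A flat system with $\dim K\geq2$ has a nondegenerate parameterization, since its map $\Phi$ is a submersion.

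In this section the system is a register with $N\geq3$, or a tree system whose graph is not a path. So $\Gamma$ is connected, has a vertex of degree at least $3$, and has no cycle shorter than $6$. We suppose that $\Phi$ is nondegenerate, and work on an open set where this holds. We shrink this set finitely many times without notice, so that each function considered vanishes everywhere or nowhere.

\subsection{Words}

The \emph{value} of a word $(a_1,\ldots,a_n)$ is $[e_{a_n},[\ldots,[e_{a_2},e_{a_1}]\ldots]]$. It is nonzero exactly when each $a_i$, $i\geq2$, is preceded by an odd number of occurrences of its neighbors. It then equals $2^{n-1}e_{a_n}\cdots e_{a_1}$, a real multiple of $\imath P$ for some string $P$, and we say that the word \emph{spells} $P$.

The letters of a register are written $x_j$, $z_j$, $z_{jk}$. We call $z_{jk}$ a \emph{coupler}, and both $z_j$ and $z_{jk}$ \emph{links at $j$}. We view links as edges on the vertex set $\{0,1,\ldots,N\}$, with $z_j$ joining $j$ to $0$. Three facts will be used.

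(W1) The letters of a word that spells a string form a connected subgraph of $\Gamma$.

(W2) Let two words spell the same string, and let $C$ be the set of letters whose multiplicities in them differ in parity. The product of the $e_a$ over $C$ is then $\pm I$. For a tree system, $C$ is empty. For a register, $C$ is a set of links with even degree at each vertex, and $|C|$ is even because $(-\imath)^{|C|}$ is real. So $C$ is empty if $|C|\leq3$, and is a $4$-cycle if $|C|=4$.

(W3) A word that spells a string can be replaced by a \emph{reduced} word that spells the same string. Its multiplicities $\gamma_b$ are no larger and have the same parities. Unless it is a single letter, they satisfy
$$
2\gamma_b\leq1+\sum_{a\sim b}\gamma_a\qquad\text{for all }b .
$$
To see this, take a shortest word with the first properties, and fix $b$. After exchanging $a_1$ and $a_2$ if necessary, $a_1\neq b$, so a neighbor precedes the first $b$. Between two consecutive occurrences of $b$ lie an even number of neighbors. This number is not zero, since otherwise both occurrences could be deleted.

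\subsection{A test}

Select a component of $y$ on which $\Phi$ depends, and let $r$ be its highest derivative that appears in $\Phi$. Let $\partial_j$ be the partial derivative with respect to its $(r-j)$-th derivative, with $\partial_j=0$ for $j>r$. Put $\xi_j=(\partial_j\Phi)\Phi^{-1}$, so that $\xi_{-1}=0$ and $\xi_0\neq0$. Since $[\partial_i,\partial_j]=0$ and $[\partial_j,d/dt]=\partial_{j+1}$, we have
\begin{align}
\xi_{j+1}&=\partial_jA-\dot\xi_j+[A,\xi_j],\label{rec:eq}\\
[\xi_i,\xi_j]&=\partial_i\xi_j-\partial_j\xi_i .\label{MC:eq}
\end{align}

We may assume that $\xi_0$ is not proportional to $A$. Indeed, suppose that $\xi_0$ and $\xi_j$ are proportional to $A$. By~\eqref{rec:eq}, $\xi_{j+1}=\sum t_ae_a$. By~\eqref{MC:eq}, the bracket $[A,\xi_{j+1}]$ lies in the span of the $e_a$. But this bracket is the sum of the terms $2(u_at_b-u_bt_a)e_ae_b$ over the edges of $\Gamma$, whose strings are distinct and differ from the $P_a$. So $\xi_{j+1}$ is proportional to $A$, and by induction all the $\xi_j$ are. If this happened for every component of $y$, the rank of $\Phi$ would be at most $1$.

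Now declare a set $R$ of letters \emph{free}, and the others \emph{active}. The \emph{type} $\theta$ of a word is the list of multiplicities of its active letters, and its \emph{weight} $|\theta|$ is their sum. Let $F^k$ be the span of the values of words of weight at most $k$. These are constant subspaces, and $[F^i,F^k]\subset F^{i+k}$ by the Jacobi identity.

Assume that $\xi_0,\ldots,\xi_{\ell-1}\in F^0$. By~\eqref{rec:eq}, $\xi_\ell$ is congruent modulo $F^0$ to
\begin{equation}\label{zeta:eq}
\zeta=\sum_{b\notin R}\zeta_b,\qquad \zeta_b=(\partial_{\ell-1}u_b)e_b+u_b[e_b,\xi_{\ell-1}] .
\end{equation}
Let $S$ be the set of active letters with $\zeta_b\neq0$, and let $\hat A=\sum_{b\notin R}A_b$. Induction on~\eqref{rec:eq} gives $\xi_{\ell+j}\in F^{j+1}$ and $\xi_{\ell+j}\equiv\ad_{\hat A}^j\zeta$ modulo $F^j$. By~\eqref{MC:eq}, $[\xi_\ell,\xi_{\ell+j}]\in F^{j+1}$. Therefore
\begin{equation}\label{key:eq}
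[\zeta,\ad_{\hat A}^{\,j}\zeta]\in F^{j+1}\qquad(j\geq1),
\end{equation}
although each term of the left side has weight $j+2$.

Expand the left side, and let $B_\theta$ be the sum of its terms of type $\theta$. Each term contains at least two letters of $S$, counted with multiplicity. Say that a string $P$ \emph{isolates} $\theta$ if
\begin{itemize}
\item every word that spells $P$ has weight at least $|\theta|$, and
\item those of weight $|\theta|$ that contain two letters of $S$ have type $\theta$.
\end{itemize}
Then~\eqref{key:eq} yields our test: \emph{if $P$ isolates $\theta$, the coefficient of $P$ in $B_\theta$ is zero.}

We call $\theta$ \emph{isolated} if it is isolated by every string that a word of type $\theta$ spells. In that case $B_\theta=0$. In a tree system, every type with multiplicities at most $1$ is isolated, by (W2).

\subsection{Three computations}

A \emph{tail} attached at $c=a_\ell$ is a set $R=\{a_0,\ldots,a_{\ell-1}\}$ such that $a_0,\ldots,a_\ell$ is a path and no other edge of $\Gamma$ meets $R$. We say that we are at \emph{stage} $\ell\geq1$ when the following hold:
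\begin{itemize}
\item $R$ is such a tail, and $\xi_0,\ldots,\xi_{\ell-1}\in F^0$;
\item $\zeta_c$ is not proportional to $e_c$, and $\zeta_c^2$ is a negative scalar.
\end{itemize}
Stage $0$ is $R=\emptyset$, $\zeta=\xi_0$. At any stage, $\zeta_b$ is proportional to $e_b$ for $b\neq c$, and $\zeta_c$ commutes or anticommutes with the other active letters as $e_c$ does. The graph $\Gamma\setminus R$ is connected and has at least three vertices. Distances are measured in it.

\emph{1) Three letters.} If $\theta$ is a path $a,b,d$, then
\begin{equation}\label{three:eq}
B_\theta=4\,(2\zeta_aA_b\zeta_d-A_a\zeta_b\zeta_d-\zeta_a\zeta_bA_d).
\end{equation}
Suppose that $B_\theta=0$. If two of the three letters are in $S$, so is the third. Moreover, if exactly one of $\zeta_a,\zeta_b,\zeta_d$ is not proportional to its letter, the other two vanish. To check this, write these two as $h_\bullet A_\bullet$. The equation becomes $(2h_d-h_b)\zeta_a=h_bh_dA_a$, or its mirror image, or $(h_a+h_d)\zeta_b=2h_ah_dA_b$.

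\emph{2) Two distant letters.} Take an induced path of length $d$ with ends $p,p'\in S$. If $d$ is even, let $\theta$ be this path. If $d$ is odd, add to it one letter $w$, adjacent only to the vertex at distance $k$ from $p$. Assume that no other letter of $\theta$ is in $S$.

The nonzero terms of $B_\theta$ correspond to the orderings of $\theta$ that run from $p$ to $p'$, or from $p'$ to $p$, and have connected initial segments. The terms in one direction are all equal. Changing the direction reverses $d$ anticommuting pairs, and so multiplies a term by $(-1)^d$. For even $d$ there is one term in each direction. For odd $d$ there are $d-k$ and $k$ terms, and these numbers differ. In both cases $B_\theta\neq0$.

\emph{3) Highest roots.} Let $\Delta\subset\Gamma\setminus R$ be an induced Dynkin diagram of type $D$ or $E$, with highest root $\theta$. Exactly one of its vertices is not orthogonal to $\theta$, and we call it the \emph{adjoint vertex}. Assume that it is the only letter of $S$ in $\Delta$, and call it $c$. Then $\theta_c=2$. Let $P_\theta$ be the string proportional to the product of the $e_a$ with $\theta_a$ odd. We claim that $B_\theta$ is a nonzero multiple of $P_\theta$.

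Each monomial of $B_\theta$ has exactly two factors $\zeta_c$, and $\zeta_c^2$ is a negative scalar. Up to a positive factor, we may thus replace $\zeta_c$ by $e_c$. By~\eqref{hom:eq} for $\Delta$, it suffices to compute the same expression with the $L_a$ in place of the $e_a$. The grading by roots modulo $2$ shows that the result is $\kappa L_\theta$, where
$$
\kappa E_\theta=[E_c,\ad_E^{|\theta|-2}E_c],\qquad E=\sum_{b\in\Delta\setminus c}u_bE_b .
$$
All the $u_b$ are nonzero, so $E$ belongs to a principal $\mathfrak{sl}_2$ of the algebra of $\Delta\setminus c$. This $\mathfrak{sl}_2$ acts on the span of the $E_\alpha$ with $\alpha_c=1$, and its lowest and highest weight spaces there are $\RR E_c$ and $\RR E_{\theta-c}$. Hence $\ad_E^{|\theta|-2}E_c$ is a nonzero multiple of $E_{\theta-c}$, and $\kappa\neq0$.

\subsection{Propagation along a tail}

\emph{At every stage, $S$ consists of a single letter.} First, three-letter paths are isolated (appendix B.1 for registers), so~\eqref{three:eq} vanishes. Suppose that two letters of $S$ are at distance at most $2$. By computation 1 and connectedness, all active letters are then in $S$. For $\ell\geq1$ this is impossible, since $\zeta_c$ is not proportional to $e_c$. For $\ell=0$, write $A_b=g_b\zeta_b$. Then $2g_b=g_a+g_d$ on every path $a,b,d$. So $g$ is constant around a vertex of degree at least $3$, and hence everywhere. This makes $\xi_0$ proportional to $A$, which was excluded.

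The letters of $S$ are thus at mutual distance at least $3$. Suppose that there are several. Take $p\in S$, with $p=c$ if $\ell\geq1$, and a shortest path to a nearest other letter $p'\in S$. No further letter on this path or adjacent to it is in $S$: it would be closer to $p$ than $p'$ is, or within distance $2$ of $p'$. Since $\Gamma$ is not a path, some active letter $w$ off this path is adjacent to it. It is adjacent at one vertex only, as $\Gamma$ has no short cycles. Computation 2 gives $B_\theta\neq0$. For a tree system this contradicts the test. For a register the contradiction is obtained in appendices B.3 and B.4. Hence $S=\{c\}$; at stage $0$ this defines $c$.

Now make the letters of $S$ free. Then $\xi_\ell$ lies in the new $F^0$, so~\eqref{zeta:eq} and~\eqref{key:eq} apply to $\xi_{\ell+1}$. We mark the new quantities with a prime. Whenever the letters of $S$ are at mutual distance at least $3$,
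\begin{equation}\label{next:eq}
\zeta'_b=(\lambda_b-2\zeta_s)A_b\quad\text{if }b\sim s\in S,\qquad
\zeta'_b=\lambda_bA_b\quad\text{otherwise},
\end{equation}
where $\lambda_b=\partial_\ell u_b/u_b$. In the first case $\zeta_b'$ is not proportional to $e_b$, and its square is the negative scalar $-u_b^2(\lambda_b^2-4\zeta_s^2)$. So if $c$ has only one active neighbor, we have reached stage $\ell+1$. As $\Gamma$ is not a path, we arrive at a \emph{last stage}, where $S=\{c\}$ and $c$ has at least two active neighbors.

\subsection{The last stage}

Consider first a tree system. Suppose that $\Gamma\setminus R$ has a vertex $o$ of degree at least $3$, possibly $o=c$. The path from $c$ to $o$, one more neighbor of $c$ and two more neighbors of $o$ form a diagram of type $D$ with adjoint vertex $c$. Its highest root $\theta$ is $1$ on the three ends and $2$ elsewhere. By (W2), a word that spells $P_\theta$ contains the three ends. By (W1) and (W2), it contains each other vertex at least twice. So $P_\theta$ isolates $\theta$, in contradiction with computation 3.

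Hence $\Gamma\setminus R$ is a path. The tree $\Gamma$ then has three arms: two of lengths $p\leq p'$, and the tail, of length $\ell\geq1$. Each vertex of the tail was the letter $c$ of an earlier stage. In the following cases, one of them was at that stage the adjoint vertex of a diagram $\Delta$ of active letters:
$$
\begin{array}{l|c|c}
\text{arms}&\Delta&\text{distance from the center}\\\hline
p\geq2&E_6&1\\
p=1,\ p'\geq3,\ \ell\geq2&E_7&2\\
p=1,\ p'=2,\ \ell\geq4&E_8&4
\end{array}
$$
Appendix A shows that $P_\theta$ isolates $\theta$ in these three cases, so they are impossible. The remaining triples $(p,p',\ell)$ are $(1,1,\ell)$, $(1,p',1)$, $(1,2,2)$ and $(1,2,3)$. They give the diagrams $D_m$, $E_6$ and $E_7$.

Consider next a register other than the three-qubit chain. At the last stage there are three possibilities:
\begin{itemize}
\item $c=x_j$ has at least three active links;
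\item $c=x_j$ has exactly two active links;
\item $c$ is a coupler and $R=\emptyset$.
\end{itemize}
Appendix B.2 excludes the first. Appendices B.5 and B.6 exclude the other two. Together with theorem~\ref{flat:thm}, this establishes our main result.

\begin{thm}\label{main:thm}
The following systems have no nondegenerate parameterization, and so are not flat on any open set of jets:
\begin{enumerate}
\item the register on any connected graph with $N\geq4$ vertices, and the register on the triangle;
\item every tree system whose graph is not $A_m$, $D_m$, $E_6$ or $E_7$.
\end{enumerate}
In particular, a tree system is flat if and only if its graph is $A_m$, $D_m$, $E_6$ or $E_7$.
\end{thm}

For $N\geq2$, the smallest number of strings that generate $\mathfrak{su}(2^N)$ is $2N+1$~\cite{Smith}. Such a set generates all strings multiplicatively, so exactly one nonempty product of distinct $e_a$ is scalar. This scalar is $\pm\imath$, because $-\imath Z_1$, $-\imath Z_2$ and $-\imath Z_1Z_2$ are, up to sign, products of the $e_a$, and their product is $\imath I$. The strings are therefore independent. Comparing $4^N-1$ with the numbers of positive roots of $A_{2N+1}$, $D_{2N+1}$ and $E_7$ gives:

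\begin{cor}
Let $N\geq2$, and let $2N+1$ strings generate $\mathfrak{su}(2^N)$ and have a tree as anticommutation graph. Then~\eqref{dyn:eq} is flat if and only if $N=2$ and $\Gamma=A_5$, or $N=3$ and $\Gamma=E_7$.
\end{cor}

\section{Concluding remarks}\label{concl:sec}

Theorem~\ref{main:thm} excludes more than flatness, since $\Phi$ need not be invertible or reach all trajectories. It does require that all controls be on at the same time. Switching some of them off can leave a flat subsystem, and this is how sequential gate decompositions escape the obstruction.

The three-qubit chain with all eight controls passes the tests used here, and we do not know whether it is flat. Its motion planning problem is solved by theorem~\ref{steer:thm}, with the control $Z_3$ set to zero. Registers with other couplings, such as exchange interactions, are not covered. Finally, theorem~\ref{steer:thm} repeats one pulse $M$ times, whereas~\cite{PR} reaches every one-qubit gate with a single pulse.

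\appendix

\noindent\emph{A -- Highest roots in a tree with three arms}

We list the coefficients of $\theta$ on the center and then on the arms of lengths $p$, $p'$ and $\ell$:
$$
E_6:(3;\,2,1;\,2,1;\,2),\quad E_7:(4;\,2;\,3,2,1;\,3,2),\quad E_8:(6;\,3;\,4,2;\,5,4,3,2).
$$
Let $\gamma$ be the multiplicities of a reduced word that spells $P_\theta$. By (W2), $\gamma\equiv\theta$ modulo $2$. It suffices to prove that $\gamma\geq\theta$.

Along an arm, write $\gamma_0=n,\gamma_1,\gamma_2,\ldots$ starting from the center, continue by zeros, and put $\mu_i=\gamma_i-\gamma_{i+1}$. The list shows that the $\mu_i$ are odd on an initial segment, possibly empty, and even afterwards. By (W3), $\mu_i\leq\mu_{i-1}+1$, so the $\mu_i$ are nonincreasing on each of these two segments. The even ones are thus nonnegative. The odd ones are positive: if $\mu_i$ is the last of them, then either $\gamma_{i+1}=0$ or $\mu_{i+1}\geq2$. Use primes for the second and third arms. At the center, (W3) and parity give
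$$
\mu_0+\mu_0'+\mu_0''\leq n .
$$

For $E_6$, the first two arms dominate $(2,1)$, and $n\geq3$. Since $\mu_0''<n$, we have $\gamma_1''\geq2$.

For $E_7$, the second arm dominates $(3,2,1)$, and $n\geq4$. The first arm has length $1$, so $n/2\leq\mu_0<n$ and $\gamma_1\geq2$. If $\gamma_2''=0$, then $\mu_0''\geq n/2$, which is too large. Hence $\gamma_2''\geq2$ and $\gamma_1''\geq3$.

For $E_8$, the first two arms have lengths $1$ and $2$, so $\mu_0\geq n/2$ and $\mu_0'\geq n/3$. Thus $1\leq\mu_0''\leq n/6$. This gives $n\geq6$ and $\gamma_i''\geq n-in/6\geq6-i$ for $i\leq4$. Finally, $\gamma_1\geq n/3+1\geq3$, $\gamma_1'\geq n/2+1\geq4$, and $\gamma_2'\geq2\gamma_1'-n\geq2$.

\medskip
\noindent\emph{B -- Words in a register}

Here $i,j,k,l,m,n$ denote qubits. In a word that spells $P$, the letter $x_j$ occurs an odd number of times exactly when $P$ has the factor $X_j$ or $Y_j$. The links at $j$ occur an odd number of times in total exactly when $P$ has the factor $Z_j$ or $Y_j$. By (W2), $P$ also fixes the parity of the total number of links.

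The nonempty tails are the sets $\{z_j\}$ and, for a leaf $i$ of $\GG$ with neighbor $j$, the sets $\{z_i,x_i\}$ and $\{z_i,x_i,z_{ij}\}$. A \emph{leaf tail} is one that starts at $z_i$ for a leaf $i$. Given a word of type $\theta$, a \emph{competitor} is a word of weight at most $|\theta|$ that spells the same string. The set $C$ is as in (W2).

\smallskip
\emph{B.1. Three-letter paths are isolated at every stage.}
A competitor of $(x_j,z_{jk},x_k)$ contains $x_j$ and $x_k$, hence $z_{jk}$ by (W1). A competitor of $(e,x_j,f)$ contains $x_j$. It contains no other active $x$, which would occur twice and need a link. So $C$ consists of links at $j$ and possibly one free $z_i$. The only possible cycle among these is a single triangle, so $C=\emptyset$.

\smallskip
\emph{B.2. The letter $c=x_j$ cannot have three active links.}
We only use that the letters of $S$ are at mutual distance at least $3$. The letter $x_j$ and three active links form a diagram $D_4$, with $|\theta|=5$. We show that $P_\theta$ isolates $\theta$, which contradicts computation 3.

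The string $P_\theta$ acts by $Z$ on $j$ and on at least two qubits joined to $j$ by active couplers. So a competitor contains some active $x_n$, an even number of times. With two different active $x$'s it would have a single active link, and could not reach these three qubits. If $n=j$, then $C=\emptyset$ as in B.1. If $n\neq j$, the competitor consists of $x_n$ twice and three distinct links at $n$, one of which is $z_{nj}$. It has weight $5$ and at most one letter of $S$.

\smallskip
\emph{B.3. Two distant letters.}
Let $J$ be the set of qubits whose $x$ lies on the shortest path from $p$ to $p'$. It is an induced path of $\GG$ with at least two vertices. One of them is not a leaf, and so has an active link off the path. We take $w$, when it is needed, to be such a link. Call \emph{spine} the $2|J|-1$ letters formed by the $x_j$, $j\in J$, and the couplers between them. Then $\theta$ is the spine alone, or the spine together with two links $e,f$, at least one of which is $p$ or $p'$.

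A competitor contains the $x_j$, $j\in J$. One more active $x$ would raise its weight to at least $2|J|+2$. So its active letters are the spine and at most two others. It has type $\theta$ if $\theta$ is the spine or if $C=\emptyset$.

Suppose that $\theta$ is not isolated. Then some competitor with $C\neq\emptyset$ is lighter than $\theta$ or contains two letters of $S$. In the first case it has at most one active letter besides the spine. In the second case its two extra letters are equal or include $e$ or $f$, because $p$ and $p'$ are the only letters of $S$ available. So $C$ has at most three active links, and if it has three, they include $e$ and $f$. There are at most two free links. Thus $C$ is a $4$-cycle through a free link.

For a leaf tail, this cycle is $0,i,j,k$ with $j,k\in J$. The competitor then contains $z_{jk}$ twice, and $x_j$ and $x_k$ once each. By (W3), its reduction does not contain $z_{jk}$, and this contradicts (W1).

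Otherwise $R=\{z_j\}$ and $p=x_j$, and $j$ has exactly two neighbors by B.2. The cycle contains $z_j$, $p'$ and $w$. Let $k$ be the second qubit of $J$. We may choose $w=z_k$, unless $p'=z_k$. In both cases the cycle is $0,j,m,k$, where $j,k,m$ is a triangle of $\GG$, and $p'\in\{z_k,z_{km}\}$. So $\theta$ is isolated except in this one situation.

\smallskip
\emph{B.4. The remaining situation is impossible.}
Let $f$ be the letter of $\{z_k,z_{km}\}$ other than $p'$. Make all of $S$ free, and use~\eqref{next:eq}. At a given jet, conjugate~\eqref{key:eq} by a rotation about $Z_j$ that makes $\zeta_{x_j}$ proportional to $X_j$. This preserves the filtration and fixes the active letters. Afterwards, the left side of~\eqref{key:eq} expands into words that do not contain $z_j$.

Take $\theta=(z_{jk},x_k,f)$ and $P=Y_jY_kZ_m$. In~\eqref{three:eq}, this string occurs only in the term $\zeta'_{z_{jk}}\zeta'_{x_k}A_f$, and its coefficient is nonzero. A competitor contains $x_k$, and $z_{jk}$ in order to reach qubit $j$, and at most one more active letter $f'$. Its free links are among $z_j$ and $p'$, because no two letters of $S$ are at distance less than $3$. Hence $C\subset\{f,f',z_j,p'\}$. Either $C=\emptyset$ and the type is $\theta$, or the competitor has weight $3$ and contains $z_j$. Words of the latter kind do not occur in the expansion. So $P$ appears in $[\zeta',[\hat A,\zeta']]$ but not in $F^2$, which contradicts~\eqref{key:eq}.

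\smallskip
\emph{B.5. The last stage, away from short cycles.}
Now $S=\{c\}$. In each of three cases we give a diagram of type $D$ with adjoint vertex $c$, and show that $P_\theta$ isolates $\theta$.

(a) \emph{$c=z_{ij}$, $R=\emptyset$, and $i,j$ have no common neighbor.} One of them, say $j$, has another neighbor $k$. The letters $x_i,z_{ij},x_j,z_j,z_{jk}$ form a $D_5$, with $|\theta|=7$ and $P_\theta=X_iZ_k$. A word that spells $P_\theta$ contains $x_i$, and another $x_n$ at least twice. Its links are even in number. They include a path of couplers from $i$ to $k$ and a link to $0$, so there are at least four. The weight is thus at least $7$. If it is $7$ and $c$ occurs twice, then $n=j$ and the other links are $z_{jk}$ and $z_j$.

(b) \emph{$c=x_j$, with active links $z_j$ and $z_{jk}$.} Either $j$ is a leaf, or its only other neighbor is a leaf $i$ and $R=\{z_i,x_i,z_{ij}\}$. Since $\GG$ is not the three-qubit chain, $k$ has a neighbor $l\neq j$. The letters $z_j,x_j,z_{jk},x_k,z_k,z_{kl}$ form a $D_6$, with $|\theta|=9$ and $P_\theta=Z_jZ_l$.

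A reduced word that spells $P_\theta$ contains $x_k$ at least twice. By (W3) and parity, links at $k$ occur an even number of times, at least four. The total number of links is odd, and that of free links is even. So there is an active link not at $k$, and hence a second active $x$. The weight is at least $9$.

Suppose that it is $9$ and that $x_j$ occurs. Then $x_j$ occurs twice, and the fifth link is $z_j$. If $z_i$ and $z_{ij}$ had odd multiplicities, (W3) would make the sequence $0,\gamma_{z_i},\gamma_{x_i},\gamma_{z_{ij}},\gamma_{x_j}$ convex, and force $\gamma_{x_j}\geq4$. So they have even multiplicities. Then $z_{jk}$ has even and nonzero multiplicity, while $z_{kl}$ and $z_k$ have odd multiplicities. The type is $\theta$.

(c) \emph{$c=x_j$, $R=\{z_j\}$, and the two neighbors $k,m$ of $j$ are not adjacent and have no other common neighbor.} One of them, say $k$, has a neighbor $l\neq j$. The letters $z_{jm},x_j,z_{jk},x_k,z_k,z_{kl}$ form a $D_6$, with $P_\theta=Z_mZ_jZ_l$.

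The couplers of a reduced word that spells $P_\theta$ connect $m$, $j$ and $l$. Since $l$ is adjacent to neither $m$ nor $j$, the word contains some $x_n$ with $n\notin\{m,j,l\}$. As in (b), links at $n$ occur at least four times. The qubit $n$ is not adjacent to both $m$ and $j$, so there is a further coupler and a second $x$. The weight is at least $9$. If it is $9$ and $x_j$ occurs, then $n=k$ and the fifth link is $z_{jm}$. The total number of links is odd, so $z_j$ has even multiplicity. The type is then $\theta$, as in (b).

\smallskip
\emph{B.6. The last stage, on a short cycle.}
Three cases remain. In each, $c$ has two active neighbors $b,b'$, joined by an induced path $\theta$ of even length that avoids $c$. Let $P$ be the product of the strings of $\theta$, up to a phase.
\begin{enumerate}
\item[(i)] $c=z_{jk}$, and $j,k$ have a common neighbor $m$. Here $\theta=(x_j,z_{jm},x_m,z_{mk},x_k)$ and $P=Y_jX_mY_k$.
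\item[(ii)] $c=x_j$, $R=\{z_j\}$, and the two neighbors $k,m$ of $j$ are adjacent. Here $\theta=(z_{jk},x_k,z_{km},x_m,z_{mj})$ and $P=X_kX_m$.
\item[(iii)] As in (ii), but $k,m$ are not adjacent and have a common neighbor $l\neq j$. Here $\theta=(z_{jk},x_k,z_{kl},x_l,z_{lm},x_m,z_{mj})$ and $P=X_kX_lX_m$.
\end{enumerate}
Make $c$ free and use~\eqref{next:eq}. We reach a contradiction in four steps.

\emph{First, $\lambda_b=\lambda_{b'}$.} Write $\xi_\ell=\zeta_c+\omega$, where $\omega$ lies in the former $F^0$. By~\eqref{MC:eq}, $\partial_\ell\xi_{\ell+1}\equiv[\xi_\ell,\xi_{\ell+1}]$ modulo the new $F^0$. Compare the components along $Z_jZ_ke_b$ in case (i), and along $X_je_b$ and $Y_je_b$ otherwise. This gives
$$
\partial_\ell\zeta_c=[\omega,\zeta_c]-2\lambda_b\zeta_c .
$$
The same equation holds with $\lambda_{b'}$, and $\zeta_c\neq0$.

\emph{Second, no interior letter of $\theta$ is in $S'$.} In case (i), the paths $(x_j,z_{jm},x_m)$ and $(x_k,z_{mk},x_m)$ are isolated as in B.1, and computation 1 applies.

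In cases (ii) and (iii), consider a path $(z_{jk},x_k,f)$. A competitor contains $x_k$, $z_{jk}$ and at most one more active letter $f'$. So $C\subset\{f,f',z_j\}$ is empty. By computation 1, $S'$ contains neither $x_k$ nor any link at $k$ other than $z_{jk}$. The same holds at $m$.

In case (iii), suppose that $x_l\in S'$. The path $(z_{kl},x_l,z_l)$ is isolated as in B.1, so $z_l\notin S'$. A competitor of $(z_{jk},x_k,z_{kl},x_l,z_l)$ contains the first four letters, so again $|C|\leq3$. This type is isolated, in contradiction with computation 2.

\emph{Third, $B_\theta$ is a nonzero multiple of $P$.} Write $\lambda_b-2\zeta_c=\rho h^2$, with $\rho>0$ and $h\in\exp(\RR\zeta_c)$. Then $\zeta_b'=\rho\,hA_bh^{-1}$, and the same holds for $b'$. Moreover $h$ commutes with the interior letters of $\theta$ and with $P$. So $B_\theta$ is $\rho^2$ times the expression obtained with $A_b,A_{b'}$ in place of $\zeta'_b,\zeta'_{b'}$. That expression is a nonzero multiple of $P$, by computation 2.

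\emph{Fourth, $P$ isolates $\theta$.} In case (i), a competitor contains the three $x$'s and one of $z_{jm},z_{mk}$. Thus $|C|\leq3$, and $C$ is empty.

In case (ii), a competitor has at most three occurrences of active links, and its links of odd multiplicity form a triangle. A triangle through $z_j$ would leave $x_k$ or $x_m$ without a link. Any other triangle gives weight $5$, and contains two letters of $S'$ only if it is $j,k,m$.

In case (iii), a competitor has at most four occurrences of active links. Its links of odd multiplicity form a $4$-cycle, or there are none. If there are none, its active links are $z_{kl}$ and $z_{lm}$, twice each; the weight is $7$ and no letter is in $S'$. Otherwise the cycle passes through $k$, $l$ and $m$, so it is $k,l,m,n$ for some vertex $n$. The weight is again $7$, and letters of $S'$ occur only if $n=j$, that is, for the type $\theta$.

The third and fourth steps contradict the test, and the last stage is excluded in all cases.

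\end{document}
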